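\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\W{\mathcal{W}}
\def\HH{\mathcal{H}}
\def\B{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Second-Moment Proof for Nonconvex One-bit\\ Single-label Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a rank-$k$ multi-label model when every
instance reveals one bit about one class. Qiu, Luo, Ye and Lin established the
convergence of an alternating power iteration for this problem. We give a short
proof of their theorem, for the same algorithm, from one variance bound, one
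lemma on orthogonal projectors and Markov's inequality. It needs no RIP-type
condition, matrix Bernstein inequality, canonical angles or singular subspace
perturbation theorem. With $d_1$ features, $d_2\le d_1$ classes and condition
number $\kappa$, it also lowers the batch size for error $\epsilon$ from order
$k^{1.5}d_1d_2\kappa^2/\epsilon$ to order $kd_1d_2(\kappa^2+1/\epsilon)$, and
it controls the error in the Frobenius norm.
\end{abstract}

\section{Introduction}

Low-rank models let the classes of a multi-label problem share their training
data, which matters most when few labels are observed~\cite{yu}. In the extreme
case, an instance comes with the yes-or-no answer for just one random class.
Qiu, Luo, Ye and Lin~\cite{qiu} proposed a streaming algorithm for this case.
Their main theorem says that its error first contracts linearly and then
approaches a level inversely proportional to the batch size.

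Their proof follows the estimation sequence framework of Lin and Ye~\cite{lin}
and the noisy power method of Hardt and Price~\cite{hardt}. It first derives an
RIP-type condition in the spectral norm, by computing a Gaussian moment matrix
entry by entry and applying the matrix Bernstein inequality. It then treats the
initialization by the theorems of Weyl and Wedin, follows the tangent of a
canonical angle through the iterations, and passes to the Frobenius norm and
back to handle column normalization. We know of no other proof.

Related updates have since been analyzed in one-bit compressed sensing. Binary
iterative hard thresholding~\cite{jacques} also corrects its estimate by a
difference of signs, and its error decays at the optimal
rate~\cite{friedlander,matsumoto,chen}. Those results concern other sensing
operators and exact projections, so they do not contain the theorem
of~\cite{qiu}.

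In this paper we show that the spectral norm of the noise never has to be
estimated separately. The error after one iteration is controlled by the noise
on two subspaces of dimension $2k$, and after the first iteration both are
determined before the batch is drawn. In the Frobenius norm, the expected square
of such a quantity is just a variance. The rest of the noise only has to be
small compared with the least nonzero singular value of the model, and the same
variance bound gives this because the model has unit columns.

Section~2 describes the model. Section~3 recalls the algorithm and states the
theorem. Section~4 gives the analysis, and Section~5 concludes. The supporting
statements are proved in the appendix. Since the algorithm is unchanged, we
refer to~\cite{qiu} for experiments.

\section{Problem Formulation}

We first fix the model, and then place our argument among the known techniques
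of matrix sensing.

\subsection{Notation and Background}

The unknown matrix $W^*\in\R^{d_1\times d_2}$ has rank $k$, unit columns
$w_1^*,\dots,w_{d_2}^*$ and nonzero singular values
$\sigma_1\ge\dots\ge\sigma_k$. Put $\kappa=\sigma_1/\sigma_k$,
$d=\max\{d_1,d_2\}$ and $\lambda=\sqrt{2/\pi}$. The normalization of the columns
gives
\begin{equation}\label{unit}
\sigma_1\ge1,\qquad d_2=\|W^*\|_F^2\le k\sigma_1^2 .
\end{equation}
An instance is a triple $(x,j,y)$. Here $x$ is standard Gaussian in $\R^{d_1}$,
the class $j$ is uniform in $\{1,\dots,d_2\}$ and independent of $x$, and
$y=\sign\langle x,w_j^*\rangle$, with $\sign(0)=1$. Different instances are
independent.

We write $w_j$ for the $j$-th column of $W$ and $e_j$ for the $j$-th basis
vector of $\R^{d_2}$. Projectors are always orthogonal, and $P^\perp=I-P$.
A calligraphic letter denotes the Hermitian dilation of the corresponding
$d_1\times d_2$ matrix:
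\[
\W=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix},\qquad
\W^2=\diag(WW^\top,\,W^\top W).
\]
Let $\Pi$ be the projector onto the range of $\W^*$. The second formula shows
that $\rank\Pi=2k$ and $(\W^*)^2\succeq\sigma_k^2\Pi$. Hence, for every $X$ with
$d_1+d_2$ columns,
\begin{equation}\label{lower}
\|X\Pi\|_F\le\|X\W^*\|_F/\sigma_k .
\end{equation}

\subsection{Relation with Matrix Sensing}

Each label is the sign of the rank-one measurement
$\langle xe_j^\top,W^*\rangle$. Without the sign this is low-rank column-wise
sensing, where Vaswani~\cite{vaswani} simplified the analysis of a different
algorithm.

Several ingredients below are known. The mean of a signed Gaussian vector is
used in the same way by Plan and Vershynin~\cite{plan}. Hardt and
Price~\cite{hardt} use the fact that a streaming power step sees the noise only
through its product with the current basis. Judging a subspace by a Frobenius
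residual is standard in randomized low-rank approximation~\cite{halko}, and
discarding a normal component as a second-order term is familiar from Riemannian
matrix recovery~\cite{wei}. The factor $2$ for column normalization and the final
scalar recursion are from~\cite{qiu}. Our contribution is the pair of estimates
in Lemmas~\ref{moments} and~\ref{step}, which together keep the whole proof in
the Frobenius norm.

\section{Algorithm}

Algorithm~1 is that of~\cite{qiu}. We have shifted the loop index and made the
block sizes consistent. Normalization leaves a zero column unchanged, as the
start $W^{(0)}=0$ requires.

\begin{algorithm}[ht]
\caption{The iteration of Qiu, Luo, Ye and Lin}
\begin{algorithmic}[1]
\REQUIRE Batch size $m$, number of iterations $T$, rank $k$.
\STATE $W^{(0)}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $m$ new instances and set
$H^{(t)}=\frac{d_2}{\lambda m}\sum_{i=1}^m
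\big(y_i-\sign\langle x_i,w^{(t)}_{j_i}\rangle\big)\,x_ie_{j_i}^\top$.
\STATE $M_t=\W^{(t)}+\HH^{(t)}$. If $t=0$, let $U^{(0)}$ consist of the top $2k$
left singular vectors of $M_0$.
\STATE $U^{(t+1)}=\mathrm{QR}(M_tU^{(t)})$ and $V^{(t+1)}=M_tU^{(t+1)}$.
\STATE Form $W^{(t+1)}$ by normalizing the columns of the upper right
$d_1\times d_2$ block of $U^{(t+1)}V^{(t+1)\top}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The constant in~\cite[Theorem~1]{qiu} leaves its dependence on the failure
probability and on $T$ unspecified. We make this dependence explicit in two
ways, with one proof for both.

\begin{theorem}\label{main}
Let $0<\delta\le1$, $0<\eta<1$ and $T\ge1$. Choose either
\[
\text{\rm(a)}\quad L=T/\eta,\ \ \tau=0,\qquad\text{or}\qquad
\text{\rm(b)}\quad L=\log(6T/\eta),\ \ \tau=\delta^2 .
\]
Put $\epsilon_t=\max\{\|W^{(t)}-W^*\|_2,\tau\}$, and let $t_0$ be the least
positive integer with $\epsilon_{t_0}\le1$ (infinite if there is none). Suppose
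that
\begin{equation}\label{batch}
m\ge 2\cdot10^4\,L\,k\,d\,d_2\max\{\kappa,1/\delta\}^2 .
\end{equation}
Then, with probability at least $1-\eta$, for all $0\le t<T$,
\begin{align}
\epsilon_{t+1}&\le\delta^{t+1}\|W^*\|_2&&\text{if }t<t_0,\label{phase1}\\
\epsilon_{t+1}&\le\delta^{\,2-2^{t_0-t}}\,\epsilon_{t_0}^{\,2^{t_0-1-t}}
&&\text{if }t\ge t_0.\label{phase2}
\end{align}
\end{theorem}

Both bounds come from the stronger estimates
\begin{equation}\label{rec}
\|W^{(1)}-W^*\|_F\le\delta\sigma_1,\qquad
\|W^{(t+1)}-W^*\|_F\le\delta\min\{1,\sqrt{\epsilon_t}\}\quad(1\le t<T).
\end{equation}
For $T\ge2$ these give $t_0\le2$ and
$\|W^{(T)}-W^*\|_F\le\delta^{2-2^{2-T}}$. So for $\delta\le1/2$ the error is at
most $2\delta^2$ after $2+\lceil\log_2\log_2(1/\delta)\rceil$ batches.

\medskip\noindent\textbf{Comparison.}
Theorem~1 of~\cite{qiu}, whose $\delta_1$ is our $\delta$, asserts
\eqref{phase1} with the weaker factor $\delta^t$, together with \eqref{phase2},
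for $\tau=0$ and
\begin{equation}\label{old}
m\ge C(12\sqrt5\,\kappa+4)^2d_1d_2k^{1.5}/\delta^2 .
\end{equation}
It is proved in the setting of their Theorem~2, which assumes $d_1>d_2$. There
$d=d_1$, and \eqref{old} with $C=28L$ implies \eqref{batch}. Case~(a) therefore
gives their inequalities exactly as printed, with a constant that does not depend
on the dimensions.

Their argument applies matrix Bernstein to each batch and suppresses the
resulting logarithms. It also takes $\|W^{(t_0)}-W^*\|_2\ge\delta^2$ for granted.
Case~(b) has a logarithmic constant, and it gives their inequalities whenever
that lower bound holds. Appendix~\ref{examples} shows that these qualifications
belong to the statement itself: \eqref{old} is insufficient for unrestricted
$d_2$, the constant cannot be logarithmic in $1/\eta$ when $\tau=0$, and it must
depend on $T$.

\section{Theoretical Analysis}

The proof has a probabilistic part and a deterministic part. We state them here,
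prove them in the appendix, and combine them at the end of this section.

Fix a matrix $W$ whose columns are unit or zero vectors, and a number
$\rho\ge\max_j\|w_j-w_j^*\|_2$. The correction $H$ that Algorithm~1 computes at
$W$ is the average of $m$ independent copies of
\[
B=\frac{d_2}{\lambda}\,s\,xe_j^\top,\qquad
s=\sign\langle x,w_j^*\rangle-\sign\langle x,w_j\rangle .
\]

\begin{lemma}\label{moments}
$\EE B=W^*-W$ and $\EE\B^2\preceq10\,d\,d_2\,\rho\,I$.
\end{lemma}

The second claim needs no integration, because $s$ depends only on the direction
of a Gaussian vector, which is independent of its length. Markov's inequality
now bounds the noise $N=\W+\HH-\W^*$ on any fixed subspace.

\begin{theorem}\label{noise}
For a fixed projector $R$ of rank $r\ge1$ and any $\gamma>0$,
\[
\PP\big(\|NR\|_F^2>\gamma\rho r\big)\le\frac{10\,d\,d_2}{\gamma m}.
\]
If $\gamma\le\rho$, this probability is also at most
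$2\exp\big(-\gamma m/(96\,d\,d_2)\big)$.
\end{theorem}

The exponential bound is needed only for case~(b). The next lemma identifies the
subspaces that matter. Call a projector $P$ \emph{aligned} if $\rank P=2k$ and
$\|P^\perp\Pi\|_F\le1/2$.

\begin{lemma}\label{step}
Let $M=\W^*+N$, where $N$ is symmetric and $\|N\|_F\le\sigma_k/4$.
\begin{enumerate}
\item[\rm(i)] The projector onto the top $2k$ left singular vectors of $M$ is
aligned.
\item[\rm(ii)] Let $P$ be aligned, and let $Q$ be a projector of rank $2k$ with
$Q^\perp MP=0$. Then $Q$ is aligned and
\[
\|QM-\W^*\|_F\le\tfrac52\|NP\|_F+\|N\Pi\|_F .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Put
\[
\gamma=\frac{\min\{\delta,1/\kappa\}^2}{196\,k},\qquad
\rho_t=\min\{2,\epsilon_t\},\qquad N_t=M_t-\W^*,\qquad P_t=U^{(t)}U^{(t)\top},
\]
and let $J$ be the projector onto the last $d_2$ coordinates. Every column of
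$W^{(t)}-W^*$ has norm at most $\rho_t$.

\emph{The noise.} The batches before batch $t$ determine $W^{(t)}$, $\rho_t$
and, if $t\ge1$, also $P_t$. Apply Theorem~\ref{noise} conditionally on them.
By \eqref{batch} we have $\gamma m\ge100Ldd_2$, and in case~(b) we have
$\gamma\le\delta^2\le\rho_t$. So each application fails with probability at most
$\eta/(3T)$. Thus, with probability at least $1-\eta$, for all $t<T$,
\begin{equation}\label{event}
\|N_tR\|_F^2\le\gamma\rho_t\rank R\qquad
\text{for }R=J,\ R=\Pi\text{ and, if }t\ge1,\ R=P_t .
\end{equation}
Assume this from now on. Since $N_t$ is a dilation, \eqref{event} and
\eqref{unit} give
$\|N_t\|_F^2=2\|N_tJ\|_F^2\le4\gamma d_2\le4\gamma k\sigma_1^2$, that is,
\begin{equation}\label{crude}
\|N_t\|_F\le\tfrac17\min\{\delta\sigma_1,\sigma_k\}.
\end{equation}

\emph{One iteration.} Line~5 of the algorithm gives $P_{t+1}^\perp M_tP_t=0$ and
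$U^{(t+1)}V^{(t+1)\top}=P_{t+1}M_t$. By \eqref{crude}, Lemma~\ref{step} and
induction, every $P_t$ is aligned. Normalizing a vector $z\ne0$ at most doubles
its distance to a given unit vector, because $z/\|z\|_2$ is the unit vector
nearest to $z$. Applying this to each column, and then using
Lemma~\ref{step}(ii),
\[
\|W^{(t+1)}-W^*\|_F\le2\|P_{t+1}M_t-\W^*\|_F\le5\|N_tP_t\|_F+2\|N_t\Pi\|_F .
\]
For $t=0$ the right side is at most $7\|N_0\|_F\le\delta\sigma_1$, by
\eqref{crude}. For $t\ge1$ it is at most
$7\sqrt{2k\gamma\rho_t}\le\delta\sqrt{\rho_t/2}$, by \eqref{event}. This proves
\eqref{rec}.

\emph{The recursion.} Since $\tau\le\delta\sigma_1$ and $\tau=\delta\sqrt\tau$,
\eqref{rec} gives $\epsilon_1\le\delta\sigma_1$ and
$\epsilon_{t+1}\le\delta\sqrt{\epsilon_t}$ for $t\ge1$. For $1\le t<t_0$ we have
$\sqrt{\epsilon_t}\le\epsilon_t$, and \eqref{phase1} follows. Iterating
$\epsilon_{t+1}/\delta^2\le(\epsilon_t/\delta^2)^{1/2}$ from $t_0$ gives
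\eqref{phase2}.
\end{proof}

\section{Conclusion}

The convergence of the algorithm of Qiu, Luo, Ye and Lin follows from a variance
bound applied to three projectors per batch. Working in the Frobenius norm
removes matrix concentration and subspace perturbation theory from the proof.
It also saves a factor $\sqrt k$ in the batch size and separates the condition
number from the target accuracy.

\appendix

\section{Preliminary}

The following classical inequality is used only for case~(b) of
Theorem~\ref{main}.

\begin{theorem}[Bernstein's inequality for vectors~\cite{ps}]\label{bernstein}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered random vectors in a Euclidean space.
Suppose that $\EE\|\xi_1\|^p\le\frac{p!}{2}vb^{p-2}$ for all integers $p\ge2$.
Then, for $u>0$,
\[
\PP\Big(\Big\|\frac1m\sum_{i=1}^m\xi_i\Big\|\ge u\Big)
\le2\exp\Big(-\frac{mu^2}{2(v+bu)}\Big).
\]
\end{theorem}

It is also the case of~\cite[Theorem~3.1]{pinelis} with exponential parameter
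$u/(v+bu)$.

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{moments}}

\begin{proof}
For a unit vector $w$, the component of $x$ orthogonal to $w$ is centered and
independent of $\langle x,w\rangle$. Hence
$\EE[x\sign\langle x,w\rangle]=\EE|\langle x,w\rangle|\,w=\lambda w$. The same
identity holds for $w=0$. Averaging over $j$ gives $\EE B=W^*-W$.

Now condition on $j$. If $w_j$ is a unit vector at angle $\theta\in[0,\pi]$ from
$w_j^*$, then by rotation invariance the two signs differ with probability
$\theta/\pi$. So
\[
\EE s^2=4\theta/\pi\le4\sin(\theta/2)=2\|w_j-w_j^*\|_2\le2\rho .
\]
If $w_j=0$, then $\EE s^2=2\le2\rho$ as well. Let $F$ be a subspace containing
$w_j$ and $w_j^*$, and let $x_F$ be the projection of $x$ onto $F$. The direction
of $x_F$ determines $s$ and is independent of $\|x_F\|_2$. Therefore
\[
\EE\big[s^2\|x_F\|_2^2\big]=\dim F\cdot\EE s^2\le2\rho\dim F .
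\]
Taking $F=\R^{d_1}$ gives $\EE[s^2\|x\|_2^2]\le2\rho d_1$. Taking
$F=\mathrm{span}(w_j,w_j^*,u)$ for a unit vector $u$ gives
$\EE[s^2\langle u,x\rangle^2]\le6\rho$. Averaging over $j$,
\[
\EE\B^2=\frac{\pi d_2^2}{2}\,
\EE\big[s^2\diag(xx^\top,\ \|x\|_2^2\,e_je_j^\top)\big]
\preceq\diag(3\pi d_2^2\rho\,I,\ \pi d_1d_2\rho\,I)\preceq10\,d\,d_2\,\rho\,I.
\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{step}}

\begin{proof}
(i) Let $P$ be this projector. The truncated SVD $PM$ is a best approximation to
$M$ of rank at most $2k$, so $\|P^\perp M\|_F\le\|M-\W^*\|_F=\|N\|_F$. Hence
$\|P^\perp\W^*\|_F\le2\|N\|_F\le\sigma_k/2$, and \eqref{lower} shows that $P$ is
aligned.

(ii) From $Q^\perp MP=0$ and $\W^*=\W^*\Pi$ we get
\[
Q^\perp\W^*=-Q^\perp NP+(Q^\perp\W^*)(\Pi P^\perp).
\]
Since $\|\Pi P^\perp\|_F\le1/2$, the last term has at most half the Frobenius
norm of the left side. Together with \eqref{lower}, this gives
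\[
\|Q^\perp\W^*\|_F\le2\|NP\|_F,\qquad
\|Q^\perp\Pi\|_F\le2\|NP\|_F/\sigma_k\le1/2 .
\]
So $Q$ is aligned. Also $\|Q\Pi^\perp\|_F^2=2k-\tr(Q\Pi)=\|Q^\perp\Pi\|_F^2$.
The three terms on the right of
\[
QM-\W^*=-Q^\perp\W^*+Q\Pi N+(Q\Pi^\perp)N
\]
therefore have Frobenius norms at most $2\|NP\|_F$, $\|N\Pi\|_F$ and
$(2\|NP\|_F/\sigma_k)(\sigma_k/4)$.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{noise}}

\begin{proof}
If $\rho=0$ then $N=0$, so let $\rho>0$. By Lemma~\ref{moments}, $NR$ is the
average of $m$ independent copies of $\xi=\B R-\EE\B R$, and
\[
m\,\EE\|NR\|_F^2=\EE\|\xi\|_F^2\le\EE\|\B R\|_F^2=\tr(R\,\EE\B^2)
\le10\,d\,d_2\,\rho r .
\]
Markov's inequality gives the first bound.

For the second, write $\B R=\|x\|_2Z$. The matrix $Z$ depends only on $j$ and the
direction of $x$, so it is independent of $\|x\|_2$. It satisfies
$\|Z\|_F\le2\sqrt2\,d_2/\lambda\le4d_2$. For an integer $p\ge2$ and a standard
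normal $g$, Jensen's inequality gives
$\EE\|x\|_2^p\le d_1^{p/2}\EE|g|^p\le\frac{p!}{2}d_1^{p/2}$. Since
$d_1\EE\|Z\|_F^2=\EE\|\B R\|_F^2$,
\[
\EE\|\xi\|_F^p\le2^p\,\EE\|x\|_2^p\;\EE\|Z\|_F^p
\le\frac{p!}{2}\,\big(8d_2\sqrt{d_1}\big)^{p-2}\cdot4\,\EE\|\B R\|_F^2 .
\]
Apply Theorem~\ref{bernstein} with $v=40dd_2\rho r$, $b=8dd_2$ and
$u=\sqrt{\gamma\rho r}$. If $\gamma\le\rho$, then $u\le\rho r$ and
$v+bu\le48dd_2\rho r$, which gives the claim.
\end{proof}

\section{Limits of the Statement}\label{examples}

These examples justify the last sentence of the comparison in Section~3. The
proof of Theorem~\ref{main} does not use them. Take $\delta=1/2$ and $\tau=0$.

\paragraph{Dimensions.}
Let $d_1=k=2$, $T=\lceil\log_2d_2\rceil$ and $d_2\to\infty$. Draw the columns of
$W^*$ independently and uniformly from the circle, so that $\kappa\to1$ in
probability. Put $n=mT/d_2\ge1$ and condition on all features and classes. At
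least half of the classes receive at most $2n$ labels. When one such column moves
around the circle and the others stay fixed, its labels take at most $4n$
patterns, so its estimate takes at most $4n$ values. For a small absolute $c>0$,
its error is thus below $c/n$ with probability at most $1/8$. By Markov's
inequality, with probability at least $3/4$ there are at least $d_2/4$ columns
with error at least $c/n$, and then $\epsilon_T\ge c\sqrt{d_2/8}/n$. If $C$ is
polynomial in $T$, then \eqref{old} allows $n$ to be polynomial in $\log d_2$, and
this lower bound tends to infinity. The claimed bounds would give
$\epsilon_T\le1$.

\paragraph{Failure probability.}
Let $d_1=2$, $d_2=k=1$ and $W^*=(1,0)^\top$. Almost surely $M_t$ has rank $2$ and
$P_{t+1}M_t=M_t$, so $W^{(t+1)}$ is the normalization of $W^{(t)}+H^{(t)}$.
Condition on the first coordinates of the features in the first batch. With
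probability tending to one, the first coordinate of $H^{(0)}$ lies in $[1/2,2]$
and the second is a centered Gaussian with variance of order $1/m$. So
$m^{-3}\le\epsilon_1\le2m^{-3}$ with probability $\Omega(m^{-5/2})$, and then
$t_0=1$. Given this, with probability $\Omega(m^{-2})$ the next batch has exactly
one misclassified instance, and its length lies in $[1,2]$. That instance is
within angle $O(m^{-3})$ of the vertical axis, so
$\epsilon_2=\Omega(1/m)$, which exceeds $\sqrt{\epsilon_1}$ for large $m$. Hence
\eqref{phase2} fails with probability $\Omega(m^{-9/2})$, and $C$ must grow like
a power of $1/\eta$.

\paragraph{Number of iterations.}
In the same model, fix $m$ and let the iteration run forever. Almost surely
$W^{(t)}\ne W^*$ for all $t$. The iterate stays fixed until an instance is
misclassified, so infinitely many batches contain such an instance. Lengths are
independent of directions. In each of these batches, therefore, with probability
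at least some $c(m)>0$, one misclassified $x$ is so long that $W^{(t+1)}$ is
within $0.01$ of $\pm x/\|x\|_2$. If $\epsilon_t\le1/2$, this $x$ is within angle
$\pi/6$ of the vertical axis, and so $\epsilon_{t+1}>1/2$. Thus the error exceeds
$1/2$ infinitely often, and no fixed $m$ works for all $T$.

\end{document}
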